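# HIGH-DIMENSIONAL HETEROSCEDASTIC REGRESSION WITHOUT SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear location–scale model, the conditional mean and standard deviation of the response are affine functions of $p$ covariates. Existing estimators for $p>n$ rely on sparsity. We show that the heteroscedasticity can be estimated when neither function is sparse, because the standard deviation is nonnegative. The covariates are assumed to satisfy a Poincaré-type inequality, which covers all log-concave designs and many copula and discrete designs. From $n\le p$ labeled and $N$ unlabeled observations, the centered variance function has minimax squared error of exact order
$$1\wedge\Big\{\sqrt{\frac{\log p}{n}}+\frac1{\log(e+N/p)}\Big\}.$$
Consistent estimation is therefore possible if and only if $n/\log p\to\infty$ and $N/p\to\infty$, although the mean cannot be estimated consistently anywhere in this range. The proof rests on a new minoration for vectors satisfying a Poincaré inequality. It shows that the normalized nonnegative affine functions have Gaussian width $O(\sqrt{\log p})$, as an $L_1$ ball does. As an application, we select the scale variables without fitting the mean. For a known design law, convex programs attain the rate up to logarithmic factors, and asymmetric least squares needs no penalty on the scale.

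*MSC2020 subject classifications.* 62J05, 62C20, 60E15.

*Key words and phrases.* Asymmetric least squares, heteroscedasticity, high dimensions, minimax rate, Poincaré inequality, unlabeled data.

## 1. Introduction.

Regression data with many covariates are often heteroscedastic, and the covariates that govern the spread of the response can be of scientific interest in themselves. A classical model lets both the mean and the standard deviation be affine in the covariates [Koenker and Bassett (1982), Newey and Powell (1987)]. Gu and Zou (2016) studied this model in high dimensions. Their coupled sparse asymmetric least squares (COSALES) regression separates the mean variables from the scale variables, even if the two sets overlap.

Their theory requires both sets to be small. Sparsity also underlies the quantile approach [Wang, Wu and Li (2012)], likelihood and residual methods [Daye, Chen and Li (2012), Kolar and Sharpnack (2012), L. Zhou and Zou (2023)] and robust expectile regression [Man et al. (2024)]. Tests are also available when $p$ is proportional to $n$ [Li and Yao (2019), J. Zhou and Zou (2023)]. For $p\gg n$, sparsity appears to be needed twice. Without a sparse mean there are no useful residuals, and without a sparse scale there are $p$ coefficients to learn from them. Yet in genetics, a main source of such data, many traits depend on a very large number of variants.

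In this paper, we show that both sparsity assumptions can be dropped if enough is known about the law of the covariates. Unlabeled observations can supply this knowledge, and we determine the minimax rate jointly in the two sample sizes. For any fixed accuracy, $O(\log p)$ responses and $O(p)$ unlabeled covariate vectors suffice. When $n\le p$, neither order can be reduced.

Two facts explain the result. The first is that few affine functions are nonnegative on the support of a high-dimensional law. On a cube this is elementary, since nonnegativity is an $L_1$ constraint. That case is familiar from noncrossing quantile regression [Bondell, Reich and Wang (2010), Szendrei, Bhattacharjee and Schaffer (2024)], and it resembles regularization by sign constraints [Meinshausen (2013), Slawski and Hein (2013)]. For log-concave laws, a corresponding width bound follows from the Gaussian comparison of Bizeul and Klartag (2025), proved by stochastic localization. We prove such a bound from a Poincaré inequality alone. Our version also covers functions that are negative with a small probability not depending on $p$, which is why $O(p)$ unlabeled observations suffice.

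The second fact is that a dense mean enters the covariance between $y^2$ and a test function through a quadratic form of bounded Frobenius norm. Its contribution can therefore be removed by a paired statistic of bounded variance. Such statistics have been used to estimate the total signal strength, for which $n\gtrsim\sqrt p$ is necessary [Kong and Valiant (2018)]. Heteroscedasticity turns out to be much easier to estimate.

Section 2 presents the estimator, the minoration and the minimax rate. Section 3 applies them to detection and variable selection. Section 4 gives convex estimators, including a version of asymmetric least squares. All proofs are in Section 5.

## 2. High-dimensional scale regression.

### 2.1. *Background and setup.*

Let $x\in\mathbb R^p$, $p\ge2$, have law $P$, and let
$$y=\mu(x)+\sigma(x)\varepsilon,\qquad \mu(x)=\gamma_0+x^{\mathrm T}\gamma,\qquad \sigma(x)=\omega_0+x^{\mathrm T}\omega\ge0\quad P\text{-a.s.}\tag{2.1}$$
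This is the random-design form of model (4.1) of Gu and Zou (2016), including its sign constraint. We observe $n\ge2$ independent copies $(x_i,y_i)$ and an independent sample of size $N$ from $P$. The value $N=\infty$ means that $P$ is known.

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_{\rm op}$ for the operator norm. The $L_q(P)$ norm is $\|\cdot\|_{P,q}$, and $\|\cdot\|_P=\|\cdot\|_{P,2}$. The symbols $g,g_1,g_2,\dots$ denote standard Gaussian vectors independent of the data. The Gaussian width of a set $S$ is $W(S)=\mathbb E\sup_{v\in S}v^{\mathrm T}g$. We impose two conditions.

(C1) The covariance $\Sigma$ of $x$ is nonsingular, and $z=\Sigma^{-1/2}(x-\mathbb Ex)$ satisfies
$$\operatorname{var}f(z+g)\le\tfrac12L^2\,\mathbb E\|\nabla f(z+g)\|^2$$
for all locally Lipschitz $f$. The class of such laws is denoted by $\mathcal P(L)$.

(C2) $\mathbb E(\varepsilon|x)=0$, $\mathbb E(\varepsilon^2|x)=1$, $\mathbb E(\varepsilon^4|x)\le\kappa$ and $\mathbb Ey^2\le1$.

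The bound on $\mathbb Ey^2$ fixes the unit of measurement. Condition (C1) forces $L\ge2$. It is affine invariant, so it does not restrict the eigenvalues of $\Sigma$. If $z$ itself has Poincaré constant $C_P$, then (C1) holds with $L^2=2(C_P+1)$. The constant $L$ is free of $p$ for the following designs:

- all log-concave laws, by the recently proved Kannan–Lovász–Simonovits bound $C_P\le C$ [see Bizeul, Klartag and Lehec (2026), Balasubramanian and Kasiviswanathan (2026)];
- Lipschitz images of Gaussian vectors with covariance bounded below, which include the copula designs simulated by Gu and Zou (2016);
- vectors of independent standardized coordinates that are uniformly bounded and possibly discrete, by Bardet et al. (2018) and tensorization.

When $n=o(\sqrt p)$, a constant added to $\sigma^2$ cannot be distinguished from a dense component of $\mu$ [Kong and Valiant (2018)]. Our target is therefore the centered variance function $\sigma^2-\mathbb E\sigma^2$, which vanishes exactly under homoscedasticity. The squared $L_2$ error of an estimator $\hat\sigma^2$ for this target is $\operatorname{var}_P(\hat\sigma^2-\sigma^2)$.

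### 2.2. *Methodology.*

Let $Q\in\mathcal P(L)$ be a working law for $x$. Let $z$ be $x$ standardized under $Q$, and put $\tilde z=(1,z^{\mathrm T})^{\mathrm T}$. We identify an affine function $s=a+w^{\mathrm T}z$ with $(a,w)\in\mathbb R^{p+1}$, so that $\|s\|_Q$ is its Euclidean norm. For $0<\delta\le1$, the candidate scale functions are
$$\mathcal A(Q,\delta)=\big\{s\text{ affine}:\ \|s\|_Q\le2,\ Q(s<0)\le e^{-C_2/\delta^2}\big\},$$
where $C_2$ is the absolute constant in Corollary 1 below.

Put $h_s=s^2-\mathbb E_Qs^2$ and $M_s=\mathbb E_Q(h_s\tilde z\tilde z^{\mathrm T})$. From a pair of labeled observations, form
$$\xi(s)=y_1^2h_s(x_1)-y_1y_2\,\tilde z_1^{\mathrm T}M_s\tilde z_2.\tag{2.2}$$
If $Q=P$, the two terms have expectations $\mathbb E(\mu^2+\sigma^2)h_s$ and $\mathbb E\mu^2h_s$. Hence $\mathbb E\xi(s)=\mathbb Eh_\sigma h_s$, whatever the mean is.

Given a finite set $\mathcal S$ and $m$ independent pairs, let $\hat\xi(s)$ be the chained median-of-means estimate of $\mathbb E\xi(s)$ constructed in Lemma 6. We select
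$$\hat\sigma\in\arg\min_{s\in\mathcal S}\big\{\|h_s\|_Q^2-2\hat\xi(s)\big\}.\tag{2.3}$$

The working law is chosen by minimum distance, in the spirit of Donoho and Liu (1988). Let $d(P,Q)$ be the supremum of $|P(H)-Q(H)|$ over halfspaces $H$, and let $P_N$ be the empirical law of the unlabeled sample. All choices are understood to be made measurably.

> **Algorithm 1:** Estimating the variance function with accuracy parameter $\delta$
>
> 1. Set $\beta=e^{-C_2/\delta^2}$. If $P$ is known, take $Q=P$. Otherwise take any $Q\in\mathcal P(L)$ with $d(Q,P_N)\le\beta/2$, and output zero if there is none.
> 2. Take a maximal $\delta$-separated subset $\mathcal S$ of $\mathcal A(Q,\delta)$.
> 3. Split the labeled sample into $m=\lfloor n/2\rfloor$ pairs and output (2.3).

### 2.3. *Theory.*

#### 2.3.1. *The size of the set of scale functions.*

The first theorem says that a set of linear functions with large Gaussian width contains one that exceeds $1$ with appreciable probability.

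**THEOREM 1.** *There are absolute constants $C_0,C_1$ with the following property. Assume* (C1) *and put $\lambda=C_0L\sqrt{\log p}$. If $S$ is a finite subset of the unit ball of $\mathbb R^p$ and $W(S)\ge10\lambda$, then*
$$\mathbb E\max_{v\in S}v^{\mathrm T}z\ge\frac{W(S)}{3\lambda}\qquad\text{and}\qquad\max_{v\in S}\mathrm P(v^{\mathrm T}z>1)\ge|S|^{-C_1/\lambda^2}.$$

**COROLLARY 1.** *There are absolute constants $C_2\ge2$ and $C$ such that, for every $Q\in\mathcal P(L)$ and $0<\delta\le1$, each $\delta$-separated subset $\mathcal S$ of $\mathcal A(Q,\delta)$ satisfies*
$$W(\mathcal S)\le CL\sqrt{\log p},\qquad\log|\mathcal S|\le CL^2\delta^{-2}\log p.$$

REMARK 1. The cube shows that the factor $\sqrt{\log p}$ is necessary. For log-concave $z$, the first inequality of Theorem 1 is due to Bizeul and Klartag (2025), up to constants. A union bound based on it gives probabilities that are only polynomially small in $|S|$, and would lead to $N=p^{C/\delta^2}$. The exponent $1/\lambda^2$ in the second inequality reduces this to $N=pe^{C/\delta^2}$.

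#### 2.3.2. *The minimax rate.*

Define
$$\rho=1\wedge\Big\{\sqrt{\frac{\log p}{n}}+\frac1{\log(e+N/p)}\Big\}.$$

**THEOREM 2.** *Consider model* (2.1) *under* (C1)–(C2).

(1) *There are positive constants $C_*,\delta_0,C$, depending only on $L$ and $\kappa$, such that the following holds. Put $\delta^2=C_*\rho$. Let $\hat\sigma$ be the output of Algorithm 1 if $\delta\le\delta_0$, and zero otherwise. Then, with probability at least $1-2/p$,*
$$\operatorname{var}_P(\hat\sigma^2-\sigma^2)\le C\rho.$$

(2) *There are absolute constants $c>0$ and $p_0$ such that the following holds. Let $L,\kappa\ge3$, $p\ge p_0$, $n\le p$ and $0\le N\le\infty$. For every estimator $\hat V$ of the variance function, some model satisfying* (2.1) *and* (C1)–(C2) *has*
$$\mathrm P\big\{\operatorname{var}_P(\hat V-\sigma^2)\ge c\rho\big\}\ge1/2.$$
*This model can be taken to have a log-concave design, Gaussian errors and $\mu=0$.*

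The next corollary is immediate.

**COROLLARY 2.** *Fix $L,\kappa\ge3$ and let $p\to\infty$ with $n\le p$. The centered variance function has a uniformly consistent estimator if and only if $n/\log p\to\infty$ and $N/p\to\infty$.*

REMARK 2. For $n\le p$, the standard Fano bound rules out consistent estimation of $\mu$, even if $P$ and $\sigma$ are known. It also shows that the sign constraint in (2.1) is essential. For the log-linear scale $\sigma=\frac12\exp(tv^{\mathrm T}x)$ with standard Gaussian $x$, all unit vectors $v$ are admissible. Each observation then contributes divergence $O(t^2)$ against $e^{cp}$ separated alternatives, so consistency requires $n/p\to\infty$.

## 3. Application: Detecting heteroscedasticity and selecting scale variables.

Let $\varphi=\{\mathbb E\sigma(x)\}\omega$. Like the scale parameter of COSALES, it is a multiple of $\omega$ with the same support. It can be read off from the variance function under the following condition.

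(C3) For some $\nu>0$, $\operatorname{var}(z^{\mathrm T}Az+b^{\mathrm T}z)\ge\nu^2\|b\|^2$ for all $b$ and all symmetric $A$ of rank at most two.

Centrally symmetric designs satisfy (C3) with $\nu=1$. Log-concave designs satisfy it with an absolute constant. Indeed, their standardized marginals of dimension at most three have densities bounded below on a fixed ball [Lovász and Vempala (2007)].

Let $\hat\omega$ be the slope of $\hat\sigma$ in $x$, and put $\hat\varphi=(\mathbb E_Q\hat\sigma)\hat\omega$.

**COROLLARY 3.** *In the setting of Theorem* 2(1), *there are constants $C,C'$, depending only on $L$ and $\kappa$, such that the following hold with probability at least $1-2/p$.*

(1) *The test that rejects when $\operatorname{var}_Q(\hat\sigma^2)>C\rho$ accepts if $\omega=0$ and rejects if $\operatorname{var}_P(\sigma^2)\ge C'\rho$.*

(2) *Under* (C3), *$\|\Sigma^{1/2}(\hat\varphi-\varphi)\|^2\le C\rho/\nu^2$. Hence, with $t^2=C\rho/\{\nu^2\lambda_{\min}(\Sigma)\}$,*
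$$\{j:|\varphi_j|>2t\}\subset\{j:|\hat\varphi_j|>t\}\subset\operatorname{supp}(\omega).$$

Thus every strong scale variable is found, and no variable that acts only on the mean is selected. This holds even when all $p$ variables enter the mean. When $\gamma$ and $\omega$ are both very sparse, the bounds for COSALES are sharper.

## 4. Convex estimators.

### 4.1. *Formulation and computation.*

Algorithm 1 searches over laws and over a net, and we do not know whether its rate is attainable in polynomial time. When $P$ is known, convex programming comes within logarithmic factors. Let
$$\mathcal C=\{s\text{ affine}:\ s\ge0\text{ on }\operatorname{supp}P,\ \mathbb Es\le1\}.$$
This convex set has a separation oracle whenever linear functions can be minimized over the support. The map $s\mapsto\mathbb Es^3$ is convex on $\mathcal C$. Define
$$T(u,u')=\mathbb E\{z(1+u^{\mathrm T}z)(1+u'^{\mathrm T}z)\}.$$

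> **Algorithm 2:** Estimating the variance function for a known design law
>
> 1. With $m=\lfloor n/4\rfloor$, compute
> $$\hat b=\frac1m\sum_{i=1}^m\big\{y_{2i}^2z_{2i}-y_{2i-1}y_{2i}T(z_{2i-1},z_{2i})\big\}.$$
> 2. For each $a\in\{0,1/n,\dots,1\}$, let $s_a$ minimize $\frac13\mathbb Es^3-w^{\mathrm T}\hat b$ over $s=a+w^{\mathrm T}z\in\mathcal C$.
> 3. Output (2.3) with $Q=P$ and $\mathcal S=\{s_a\}$, using $m$ new pairs. Here $\hat\xi$ is an ordinary median of means. If $m$ is too small for Lemma 6, output zero.

The algorithm uses only the support of $P$ and its moments up to order four.

The same constraint can replace the scale penalty in asymmetric least squares, with no location–scale assumption. Fix $\tau\in(1/2,1)$ and let $\Psi_\tau(u)=|\tau-I(u<0)|u^2$. Let $\mu(x)$ and $e_\tau(x)$ be the conditional mean and $\tau$-expectile of $y$. Expectiles do not cross, so $\phi=e_\tau-\mu$ is always nonnegative. Given any pilot estimator $\hat\mu$, which may use the same data, define
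$$\hat\phi\in\arg\min_{s\in\mathcal C}\sum_{i=1}^n\Psi_\tau\big(y_i-\hat\mu(x_i)-s(x_i)\big).\tag{4.1}$$

### 4.2. *Theory.*

**THEOREM 3.** *Consider model* (2.1) *under* (C1)–(C2), *with $P$ known, $4\le n\le p$ and $\mathbb E\{\exp(\varepsilon^2/\kappa)|x\}\le2$. The output of Algorithm 2 satisfies*
$$\mathbb E\operatorname{var}_P(\hat\sigma^2-\sigma^2)\le C(\log p)^6/\sqrt n,$$
*where $C$ depends only on $L$ and $\kappa$.*

**THEOREM 4.** *Assume* (C1), *$n\le p$ and $\mathbb Ey^2<\infty$. Suppose that $\phi$ is affine and $\mathbb E\phi\le1$. Put $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$ and $R_n^2=\mathbb E\max_i\{y_i-e_\tau(x_i)\}^2$. Then the estimator* (4.1) *satisfies*
$$\mathbb E\|\hat\phi-\phi\|_n^2\le C\Big\{\mathbb E\|\hat\mu-\mu\|_n^2+\frac{R_n\log p}{\sqrt n}\Big\},$$
*where $C$ depends only on $L$ and $\tau$.*

## 5. Proofs.

Up to the end of the proof of Corollary 1, the constants $c,C$ are absolute. The Poincaré inequality implies exponential concentration [Ledoux (2001), Chapter 3]. By Jensen's inequality, (C1) therefore gives
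$$\|s\|_{P,q}\le CLq\|s\|_P\qquad\text{for affine }s\text{ and }q\ge2.\tag{5.1}$$
In particular, $\Lambda(\theta)=\log\mathbb Ee^{\theta^{\mathrm T}z}$ is finite near zero.

Square brackets denote contraction of a tensor. Define symmetric tensors $H_k(u)$ and $B_k$, of orders $k$ and $k+1$, by
$$e^{\theta^{\mathrm T}u-\Lambda(\theta)}=\sum_{k\ge0}\langle H_k(u),\theta^{\otimes k}\rangle,\qquad B_k=\frac{\nabla^{k+1}\Lambda(0)}{k!}.$$
Thus $H_1(u)=u$, $H_2(u)=(uu^{\mathrm T}-I)/2$, $B_0=0$ and $B_1=I$.

The $H_k$ are the normalized Appell polynomials [Anshelevich (2004)]. Their relation to cumulants and to the Poincaré inequality is also central in Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026).

**LEMMA 1.** *Assume* (C1).

(1) *For $k\ge1$ and every tensor $A$ of order $k$, $\mathbb E\langle A,H_k(z)\rangle^2\le L^{2(k-1)}\|A\|^2$.*

(2) *Let $\lambda^2\ge2$, and let $f$ be a measurable map from $\mathbb R^p$ into a Euclidean unit ball. Put $F(u)=\mathbb Ef(u+\lambda g)$ and $D_k=\mathbb E\nabla^kF(z)$. For $k\ge1$ and independent $g_1,\dots,g_k$,*
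$$D_k=\Big(\frac{\sqrt k}\lambda\Big)^k\mathbb E\Big\{f\Big(z+\frac\lambda{\sqrt k}\sum_{i=1}^kg_i\Big)\otimes g_1\otimes\dots\otimes g_k\Big\}.\tag{5.2}$$
*For every $r\ge1$,*
$$\mathbb E\Big\|F(z)-\sum_{k<r}D_k[H_k(z)]\Big\|^2\le(L\sqrt r/\lambda)^{2r}.\tag{5.3}$$

PROOF. Let $z'=z+g$, and let $H_k'$ be its Appell polynomials. The generating function gives $\mathbb E\{H_k'(z')|z\}=H_k(z)$. For $k\ge1$ and symmetric $A$, it also gives
$$\mathbb EH_k'(z')=0,\qquad\nabla\langle A,H_k'\rangle=A[H_{k-1}'].$$
Consequently, $\mathbb E\nabla^j\langle A,H_k'\rangle(z')$ equals $A$ if $j=k$ and zero otherwise. If a smooth function $R$ has $\mathbb E\nabla^jR(z')=0$ for all $j<r$, then $r$ coordinatewise applications of (C1) yield
$$\mathbb E\|R(z')\|^2\le(L^2/2)^r\,\mathbb E\|\nabla^rR(z')\|^2.\tag{5.4}$$

(1) We may take $A$ symmetric. The case $k=1$ holds because $z$ is standardized. For $k\ge2$, apply (5.4) to $R=\langle A,H_k'\rangle$ with $r=k-1$. Since $\mathbb E\|A[z']\|^2=2\|A\|^2$, we obtain $\mathbb ER(z')^2\le L^{2(k-1)}\|A\|^2$. Conditioning on $z$ and Jensen's inequality give the claim.

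(2) Write the Gaussian kernel as a convolution of $k$ kernels of variance $\lambda^2/k$, and differentiate each once. This proves (5.2), and the same formula for $\nabla^kF(u)$ with $u$ in place of $z$. The entries of $g_1\otimes\dots\otimes g_k$ are orthonormal, so Bessel's inequality gives $\|\nabla^kF(u)\|\le(\sqrt k/\lambda)^k$.

Let $F'(u)=\mathbb Ef(u+\sqrt{\lambda^2-1}\,g)$. Then $\mathbb E\nabla^kF'(z')=D_k$, so (5.4) applies to $R=F'-\sum_{k<r}D_k[H_k']$. It gives
$$\mathbb E\|R(z')\|^2\le\Big\{\frac{L^2r}{2(\lambda^2-1)}\Big\}^r\le\Big(\frac{L^2r}{\lambda^2}\Big)^r.$$
Conditioning on $z$ proves (5.3). □

A *flattening* of a tensor is a matrix obtained by dividing its indices into two nonempty groups, one for the rows and one for the columns.

**LEMMA 2.** *Under* (C1), *every flattening of $B_k$, $k\ge1$, has operator norm at most $L^{k-1}$. Consequently, $\|B_k\|^2\le pL^{2(k-1)}$.*

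PROOF. Regard $H_a(z)$ as a vector, and put $G_{ab}=\mathbb EH_a(z)H_b(z)^{\mathrm T}$. Lemma 1 gives $\|G_{ab}\|_{\rm op}\le L^{a+b-2}$ for $a,b\ge1$. For small $\theta$ and $\theta'$,
$$\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')=\log\Big\{1+\sum_{a,b\ge1}(\theta^{\otimes a})^{\mathrm T}G_{ab}\,\theta'^{\otimes b}\Big\}.$$
Compare the terms of bidegree $(a,b)$, where $a,b\ge1$ and $a+b=k+1$. On the left, the coefficient is $k!/(a!\,b!)$ times the $p^a\times p^b$ flattening of $B_k$.

On the right, the $l$th power in the logarithmic series contributes $\binom{a-1}{l-1}\binom{b-1}{l-1}$ Kronecker products of matrices $G_{a'b'}$. Each product has operator norm at most $L^{a+b-2l}\le L^{k-1}$, and symmetrizing its rows and columns does not increase that norm. By Vandermonde's identity,
$$\sum_{l\ge1}\frac1l\binom{a-1}{l-1}\binom{b-1}{l-1}=\frac1a\binom{a+b-1}b=\frac{k!}{a!\,b!}.$$
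This proves the first claim. The second follows from the flattening with $p$ rows. □

**LEMMA 3.** *Assume* (C1). *For $k\ge1$ and even $q\ge2$, the $p\times p$ matrix $B_k[g_1,\dots,g_{k-1}]$ satisfies*
$$\mathbb E\|B_k[g_1,\dots,g_{k-1}]\|_{\rm op}\le p^{1/q}(L\sqrt{2q})^{k-1}.$$

PROOF. Let $\|\cdot\|_{S_q}$ be the Schatten norm. For fixed matrices $A_j$ and independent standard normal variables $\zeta_j$, the noncommutative Khintchine inequality [Buchholz (2001)] gives
$$\mathbb E\Big\|\sum_j\zeta_jA_j\Big\|_{S_q}^q\le q^{q/2}\Big\{\operatorname{tr}\Big(\sum_jA_jA_j^{\mathrm T}\Big)^{q/2}+\operatorname{tr}\Big(\sum_jA_j^{\mathrm T}A_j\Big)^{q/2}\Big\}.$$
The two traces are the $q$th powers of the Schatten norms obtained by making $j$ a column index or a row index.

Following Haagerup and Pisier (1993), apply this inequality to $g_1,\dots,g_{k-1}$ in turn. The result is $q^{q(k-1)/2}$ times a sum of $\|\cdot\|_{S_q}^q$ over $2^{k-1}$ flattenings of $B_k$. Since $\|A\|_{S_q}^q\le\|A\|_{\rm op}^{q-2}\|A\|^2$, Lemma 2 bounds each summand by $pL^{q(k-1)}$. Taking $q$th roots proves the lemma. □

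The next lemma is the main step. A direction chosen from a noisy observation of $z$ correlates with $z$ almost as it would if $z$ were Gaussian.

**LEMMA 4.** *Assume* (C1), *and let $\lambda=C_0L\sqrt{\log p}$ with $C_0$ a sufficiently large absolute constant. Let $S$ be a finite subset of the unit ball, and put $W=W(S)$ and $Y=z+\lambda g$. Let $\hat v$ be drawn from a distribution on $S$ that depends only on $Y$. Then*

(1) *$|\mathbb E\hat v^{\mathrm T}z-\lambda^{-1}\mathbb E\hat v^{\mathrm T}g|\le W/(10\lambda)+1$;*

(2) *if $L^2\le p$, then $\mathbb E(\hat v^{\mathrm T}z)^2\le C(1+W^2/\lambda^2)$.*

PROOF. Take $r=\lceil3\log p\rceil$, so that $3\le r\le5\log p$. For large $C_0$ we have $(L\sqrt r/\lambda)^r\le p^{-3}$. For $1\le k<r$, put $q=2\lceil r/k\rceil$. Then $kq\le20\log p$, and
$$p^{1/q}\le e^k,\qquad\frac{\sqrt k}\lambda L\sqrt{2q}\le\vartheta:=\frac{\sqrt{40}}{C_0}.\tag{5.5}$$
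For a fixed matrix $Z$, we also have
$$\mathbb E\max_{v\in S}v^{\mathrm T}Zg\le\|Z\|_{\rm op}W,\qquad\mathbb E\max_{v\in S}|v^{\mathrm T}Zg|\le\|Z\|_{\rm op}(2W+1).\tag{5.6}$$
The first bound is the Sudakov–Fernique inequality. The second follows by bounding the absolute maximum by the range plus one absolute value.

(1) Apply Lemma 1 with $f(Y)=\mathbb E(\hat v|Y)$, so that $\mathbb E\hat v^{\mathrm T}z=\mathbb Ez^{\mathrm T}F(z)$. The identity $\mathbb Eze^{\theta^{\mathrm T}z-\Lambda(\theta)}=\nabla\Lambda(\theta)$ gives $\mathbb E\,z\otimes H_k(z)=B_k$. By (5.2) and (5.3), $\mathbb E\hat v^{\mathrm T}z$ is therefore within $\sqrt p\,p^{-3}\le1$ of
$$\sum_{k=1}^{r-1}\Big(\frac{\sqrt k}\lambda\Big)^k\mathbb E\,\hat v^{\mathrm T}B_k[g_1,\dots,g_k].$$
In the $k$th term, $g$ is realized as $k^{-1/2}\sum_{i\le k}g_i$.

The first term is $\lambda^{-1}\mathbb E\hat v^{\mathrm T}g$. For $k\ge2$, bound $\pm\hat v^{\mathrm T}B_k[g_1,\dots,g_k]$ by its maximum over $S$, and apply (5.6) to $g_k$. By Lemma 3 and (5.5), the $k$th term is at most $\sqrt k\,e^k\vartheta^{k-1}W/\lambda$ in absolute value. For large $C_0$, these bounds sum to at most $W/(10\lambda)$.

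(2) Apply Lemma 1 with $f(Y)=\mathbb E(\hat v\hat v^{\mathrm T}|Y)$, so that $\mathbb E(\hat v^{\mathrm T}z)^2=\mathbb E\langle zz^{\mathrm T},F(z)\rangle$. Lemma 1(1) gives $\mathbb E\|z\|^4\le p^2+4L^2p\le5p^2$. The remainder in (5.3) thus contributes at most $1$, and so does the term $k=0$.

We have $\mathbb Ezz^{\mathrm T}e^{\theta^{\mathrm T}z-\Lambda}=\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^{\mathrm T}$. Since $D_k$ is symmetric in its derivative indices, the $k$th term for $k\ge1$ equals
$$\Big(\frac{\sqrt k}\lambda\Big)^k\mathbb E\Big\{(k+1)\hat v^{\mathrm T}B_{k+1}[g_1,\dots,g_k]\hat v+\sum_{i=1}^{k-1}\big(\hat v^{\mathrm T}B_i[g_1,\dots,g_i]\big)\big(\hat v^{\mathrm T}B_{k-i}[g_{i+1},\dots,g_k]\big)\Big\}.$$
Bound the quadratic form by the operator norm. In each product, bound both factors by their absolute maxima over $S$, which are independent. Lemma 3, (5.5) and (5.6) then bound the $k$th term by
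$$(k+1)e^k\vartheta^k+k(k-1)e^{2k}\vartheta^{k-2}(2W+1)^2/\lambda^2.$$
Summing over $k$ proves the claim. □

**PROOF OF THEOREM 1.** Put $W=W(S)$ and $t=W/\lambda\ge10$. Since $W\le\sqrt p$, we have $L^2\le p$. Let
$$\eta=\frac{10\log|S|}{\lambda W},\qquad\pi_u(v)\propto e^{\eta v^{\mathrm T}u},\quad v\in S.$$
Draw $\hat v$ from $\pi_Y$, and write $U=\mathbb E\hat v^{\mathrm T}z$. The entropy of $\pi_Y$ is at most $\log|S|$. Together with Jensen's inequality in $z$, this gives
$$U+\lambda\mathbb E\hat v^{\mathrm T}g=\mathbb E\hat v^{\mathrm T}Y\ge\mathbb E\max_{v\in S}v^{\mathrm T}Y-\frac{\log|S|}\eta\ge0.9\lambda W.$$
Lemma 4(1) now yields $(1+\lambda^{-2})U\ge0.8t-1$. Since $\mathbb E\hat v^{\mathrm T}g\le W$, it also yields $U\le1.1t+1$. Hence
$$t/3\le U\le2t,$$
and the first claim follows.

Let $\alpha=\mathrm P(\hat v^{\mathrm T}z>1)$. By the Cauchy–Schwarz inequality and Lemma 4(2), $t/3\le1+Ct\sqrt\alpha$. Thus $\alpha\ge c$.

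Now compare the law of $(z,g,\hat v)$ with the law obtained by drawing $\hat v$ from $\pi_{\lambda g}$ instead. The Kullback–Leibler divergence of the first from the second is
$$\eta U-\mathbb E\log\sum_{v\in S}\pi_{\lambda g}(v)e^{\eta v^{\mathrm T}z}\le\eta U\le\frac{20\log|S|}{\lambda^2},$$
where we used Jensen's inequality and $\mathbb Ez=0$. Under the second law, $\hat v$ is independent of $z$. The event $\{\hat v^{\mathrm T}z>1\}$ then has probability at most $\alpha_0=\max_{v\in S}\mathrm P(v^{\mathrm T}z>1)$. The data processing inequality gives
$$\alpha\log(1/\alpha_0)\le20\lambda^{-2}\log|S|+\log2.$$
Finally, $W^2\le2\log|S|$ implies $\lambda^{-2}\log|S|\ge50$, so the term $\log2$ can be absorbed. □

**PROOF OF COROLLARY 1.** By Sudakov's inequality, there is an absolute $A\ge1$ such that every $\delta$-separated set of width at most $22\lambda$ has log-cardinality at most $A\lambda^2/\delta^2$. Set $C_2=2AC_1+2$.

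Let $\mathcal S'\subset\mathcal S$ satisfy $\log|\mathcal S'|\le2A\lambda^2/\delta^2$, and put $S=\{-w/2:(a,w)\in\mathcal S'\}$. Since $a\le2$, the inequality $-w^{\mathrm T}z/2>1$ implies $a+w^{\mathrm T}z<0$. Hence
$$\max_{v\in S}Q(v^{\mathrm T}z>1)\le e^{-C_2/\delta^2}<|S|^{-C_1/\lambda^2}.$$
Theorem 1 forces $W(S)<10\lambda$. Therefore $W(\mathcal S')\le2W(S)+2\le22\lambda$, and $\log|\mathcal S'|\le A\lambda^2/\delta^2$.

So $\mathcal S$ has no subset with log-cardinality in $(A\lambda^2/\delta^2,2A\lambda^2/\delta^2]$. It follows that $\log|\mathcal S|\le A\lambda^2/\delta^2$, and we may take $\mathcal S'=\mathcal S$. □

From now on, constants may depend on $L$ and $\kappa$. Three more lemmas prepare the proof of Theorem 2.

**LEMMA 5.** *There is $\beta_0>0$ such that the following holds for $P,Q\in\mathcal P(L)$ with $d(P,Q)\le\beta\le\beta_0$. The norms $\|\cdot\|_P$ and $\|\cdot\|_Q$ agree within a factor of two on affine functions. For affine $s_1,\dots,s_4$,*
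$$|(\mathbb E_P-\mathbb E_Q)s_1s_2s_3s_4|\le C\sqrt\beta\prod_i\|s_i\|_Q.$$

PROOF. Let $\|s\|_P\vee\|s\|_Q=1$ and $j\in\{2,4\}$. Integrate tail probabilities up to $t$, and use (5.1) with $q=8$ beyond $t$. This gives
$$|(\mathbb E_P-\mathbb E_Q)s^j|\le2\beta t^j+Ct^{j-8}.$$
For $t=\beta^{-1/8}$, the right-hand side is at most $C\sqrt\beta$. The case $j=2$ proves the first claim. The case $j=4$ and polarization prove the second. □

The following construction is due to Bartl and Mendelson (2025).

**LEMMA 6.** *Let $\mathcal S$ be a finite subset of a Euclidean space. Let a process $\xi$ on $\mathcal S$ satisfy $\mathbb E\xi(s)^2\le A^2$ and $\mathbb E\{\xi(s)-\xi(s')\}^2\le A^2\|s-s'\|^2$. From $m\ge C(\log|\mathcal S|+\log p)$ independent copies, one can construct $\hat\xi$ such that, with probability at least $1-1/p$,*
$$\max_{s\in\mathcal S}|\hat\xi(s)-\mathbb E\xi(s)|\le CA\,\frac{W(\mathcal S)+\sqrt{\log p}}{\sqrt m}.$$
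*Here $C$ is absolute, and the construction does not use $A$.*

PROOF. The majorizing measure theorem [Talagrand (2014)] gives sets $\mathcal S_l\subset\mathcal S$ with $|\mathcal S_l|\le2^{2^l}$ and
$$\sum_{l\ge0}2^{l/2}\|s-s^{(l)}\|\le CW(\mathcal S)\qquad\text{for all }s\in\mathcal S,$$
where $s^{(l)}$ is a nearest point to $s$ in $\mathcal S_l$. Let $l_0$ be the least integer with $2^{2^{l_0}}\ge p^2$. Let $l_1\ge l_0$ be the least integer with $2^{2^{l_1}}\ge|\mathcal S|$, and replace $\mathcal S_{l_1}$ by $\mathcal S$. Then
$$\xi(s)=\xi(s^{(l_0)})+\sum_{l_0<l\le l_1}\{\xi(s^{(l)})-\xi(s^{(l-1)})\}.$$
Estimate the mean of each level-$l$ term by the median of $K_l=64\cdot2^l$ block averages, and let $\hat\xi(s)$ be the sum of these estimates.

By the inequalities of Chebyshev and Hoeffding, one estimate errs by more than $C\sqrt{K_l/m}$ standard deviations with probability at most $e^{-K_l/8}$. There are at most $e^{2\cdot2^l}$ terms at level $l$. The total failure probability is thus at most $\sum_{l\ge l_0}e^{-6\cdot2^l}\le1/p$. Adding the errors over the levels proves the lemma. □

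**LEMMA 7.** *Assume* (2.1) *and* (C1)–(C2), *and let $Q\in\mathcal P(L)$ satisfy $d(P,Q)\le\beta\le\beta_0$. Let $\mathcal S$ be a fixed finite set of affine functions with $\max_{s\in\mathcal S}\|s\|_Q\le A$ and $W(\mathcal S)\le A\sqrt{\log p}$. If $m$ is as in Lemma 6, then with probability at least $1-1/p$ the estimator* (2.3) *satisfies*
$$\operatorname{var}_P(\hat\sigma^2-\sigma^2)\le\min_{s\in\mathcal S}\|s^2-\sigma^2\|_Q^2+C\Big(\sqrt{\frac{\log p}m}+\sqrt\beta\Big),$$
*where $C$ also depends on $A$.*

PROOF. We have $\|\mu\|_P,\|\sigma\|_P\le1$. Take $s,s'\in\mathcal S\cup\{0\}$, and put $h=h_s-h_{s'}$ and $M=M_s-M_{s'}$. By (5.1) and Lemma 5,
$$\|h\|_Q+\|h\|_{P,4}\le C\|s-s'\|_Q.$$
Lemma 1(1) with $k=1,2$ gives $\operatorname{var}_Q(\tilde z^{\mathrm T}M\tilde z)\le C\|M\|^2$. Because $\mathbb E_Qh=0$,
$$\|M\|^2=\operatorname{cov}_Q(h,\tilde z^{\mathrm T}M\tilde z)\le C\|h\|_Q\|M\|.$$
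Thus $\|M\|\le C\|s-s'\|_Q$, with no dependence on $p$.

Next, (5.1) and (C2) give
$$\mathbb E_Py^4h^2\le8\,\mathbb E_P(\mu^4+\kappa\sigma^4)h^2\le C\|s-s'\|_Q^2.$$
The matrix $\Gamma=\mathbb E_Py^2\tilde z\tilde z^{\mathrm T}$ has $\|\Gamma\|_{\rm op}\le C$, again by (5.1) and Lemma 5. Hence
$$\mathbb E(y_1y_2\tilde z_1^{\mathrm T}M\tilde z_2)^2=\operatorname{tr}(\Gamma M\Gamma M)\le C\|s-s'\|_Q^2.$$
Since $\xi(0)=0$, Lemma 6 applies to the process (2.2).

To bound the bias, write $\mu=\theta^{\mathrm T}\tilde z$ and $\theta'=\mathbb E_P\mu\tilde z$. Then $\|\theta\|\le2$, and $\|\theta'-\theta\|\le C\sqrt\beta$ by Lemma 5. Also,
$$\mathbb E\xi(s)=\mathbb E_P(\mu^2+\sigma^2)h_s-\theta'^{\mathrm T}M_s\theta',\qquad\theta^{\mathrm T}M_s\theta=\mathbb E_Q\mu^2h_s.$$
Lemma 5 therefore gives $|\mathbb E\xi(s)-\mathbb E_Qh_\sigma h_s|\le C\sqrt\beta$. With probability at least $1-1/p$,
$$\Delta:=\max_{s\in\mathcal S}|\hat\xi(s)-\mathbb E_Qh_\sigma h_s|\le C\Big(\sqrt{\frac{\log p}m}+\sqrt\beta\Big).$$
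By (2.3), $\|h_{\hat\sigma}-h_\sigma\|_Q^2\le\|h_s-h_\sigma\|_Q^2+4\Delta$ for all $s\in\mathcal S$. Passing from $\operatorname{var}_Q$ to $\operatorname{var}_P$ costs another $C\sqrt\beta$. □

**PROOF OF THEOREM 2.** (1) Choose $\delta_0<1$ such that $e^{-C_2/\delta_0^2}\le\beta_0$. If $\delta>\delta_0$, the claim follows from $\operatorname{var}_P(\sigma^2)\le C$. Suppose that $\delta\le\delta_0$, and take $C_*\ge4C_2$.

For finite $N$, we have $\beta\ge(e+N/p)^{-1/4}$ and $\log(e+N/p)\ge C_*$. The Vapnik–Chervonenkis inequality for halfspaces gives $d(P_N,P)\le C\sqrt{p/N}$ with probability at least $1-e^{-p}$. For large $C_*$, this bound is at most $\beta/2$. On that event, $Q$ exists and $d(P,Q)\le\beta$. We condition on the unlabeled sample.

Since $P(\sigma<0)=0$, Lemma 5 shows that $\sigma\in\mathcal A(Q,\delta)$. Some $s\in\mathcal S$ therefore has $\|s-\sigma\|_Q\le\delta$, and then $\|s^2-\sigma^2\|_Q\le C\delta$ by (5.1). Corollary 1 gives $W(\mathcal S)\le C\sqrt{\log p}$ and
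$$\log|\mathcal S|+\log p\le C\delta^{-4}\log p\le Cn/C_*^2.$$
For large $C_*$, Lemma 7 applies. Since $\sqrt\beta\le\delta^2$, it bounds the loss by $C\delta^2$.

(2) Take $\mu=0$, standard Gaussian errors and $\sigma=(1+u)/2$, where $u$ is linear and $|u|\le1/2$ on the support of $P$. We use two facts. First, the divergence of $N(0,\sigma^2)$ from $N(0,1/4)$ is
$$u+u^2/2-\log(1+u)\le2u^2.$$
Second, for two such scales the odd part of $\sigma^2-\sigma'^2$ is $(u-u')/2$. It is orthogonal to the even part under any symmetric measure. It suffices to treat the two terms of $\rho$ separately.

*The labeled term.* Let $P$ be uniform on $[-\sqrt3,\sqrt3]^p$. Its Poincaré constant is $12/\pi^2$, so $P\in\mathcal P(3)$. Since $P$ is fixed, the unlabeled data carry no information.

Let $k=\lceil A\sqrt{n/\log p}\rceil$ with $A$ a large absolute constant. For large $p$ we have $k\le p^{2/3}$. There is a family of $k$-subsets $J$ of $\{1,\dots,p\}$ with log-cardinality at least $ck\log p$ and pairwise symmetric differences at least $k/2$ [Massart (2007), Lemma 4.10]. Put $u_J=(4k)^{-1}\sum_{j\in J}x_j$. Distinct members satisfy $\operatorname{var}_P(\sigma_J^2-\sigma_{J'}^2)\ge c/k$.

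The divergence of each sample law from the one with $u=0$ is at most $n/(8k)\le k\log p/(8A^2)$. By Fano's inequality, for some $J$ the loss is at least $c/k\ge c'(1\wedge\sqrt{\log p/n})$ with probability at least $1/2$.

*The unlabeled term.* Let $N<\infty$ and $t^2=c_0/\log(e+N/p)$, where $c_0\le1/16$. Choose $e^{cp}$ unit vectors $v$ with pairwise inner products at most $1/2$ in absolute value. Put $u_v=tv^{\mathrm T}x$. Let $P_v$ be the standard Gaussian law $P_0$ conditioned on $|u_v|\le1/2$. This law is log-concave, has Poincaré constant at most $1$ and has covariance at least $\frac34I$. Hence $P_v\in\mathcal P(3)$.

The divergence of $P_v$ from $P_0$ is $-\log P_0(|u_v|\le1/2)\le2e^{-1/(8t^2)}$. Relative to the model with design $P_0$ and $u=0$, the whole sample thus has divergence at most
$$2(n+N)e^{-1/(8t^2)}+2nt^2\le2p\,\{e^{1-1/(8c_0)}+c_0\}.$$
For small $c_0$, this is a small fraction of the log-cardinality of the family.

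For $v\ne v'$, both $P_v$ and $P_{v'}$ dominate the restriction of $P_0$ to $E=\{|v^{\mathrm T}x|\vee|v'^{\mathrm T}x|\le2\}$. For every function $V$, the triangle inequality and the symmetry of $E$ give
$$\operatorname{var}_{P_v}^{1/2}(V-\sigma_v^2)+\operatorname{var}_{P_{v'}}^{1/2}(V-\sigma_{v'}^2)\ge\frac12\Big\{\int_E(u_v-u_{v'})^2\,dP_0\Big\}^{1/2}\ge ct.$$
By Fano's inequality, for some $v$ the loss is at least $c't^2$ with probability at least $1/2$. □

**PROOF OF COROLLARY 3.** If $\delta>\delta_0$, both claims hold trivially for large constants. Otherwise, work on the event used to prove Theorem 2(1). Part (1) follows from the triangle inequality and Lemma 5.

For part (2), standardize under $P$ and write $\sigma=a+w^{\mathrm T}z$ and $\hat\sigma=\hat a+\hat w^{\mathrm T}z$. Up to a constant,
$$\hat\sigma^2-\sigma^2=2(\hat a\hat w-aw)^{\mathrm T}z+z^{\mathrm T}(\hat w\hat w^{\mathrm T}-ww^{\mathrm T})z.$$
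By (C3), $\|\hat a\hat w-aw\|^2\le C\rho/\nu^2$. The claim follows because $aw=\Sigma^{1/2}\varphi$, $\hat w=\Sigma^{1/2}\hat\omega$, $\|\hat w\|\le4$ and $|\hat a-\mathbb E_Q\hat\sigma|\le C\sqrt\beta$. □

We turn to the convex estimators. By (5.1) and Hölder's inequality, $\|s\|_P\le C\,\mathbb E|s|\le C$ for $s\in\mathcal C$. The slopes of all members of $\mathcal C$ lie in
$$\Omega=\{w:1+w^{\mathrm T}z\ge0\text{ a.s.}\}.$$
After rescaling by a constant, every finite subset of $\mathcal C$ is a $\delta$-separated subset of $\mathcal A(P,\delta)$ for small $\delta$. Corollary 1 therefore gives $W(\Omega)\le C\sqrt{\log p}$.

**LEMMA 8.** *Let $z_1,\dots,z_m$ be independent copies of $z$, where $m\le p$. Let $(A_i)$ be random $p\times p$ matrices, jointly independent of $(z_i)$. Let $\alpha_i$ be arbitrary random variables, and let $\chi_i$ be independent random signs, independent of everything else. Then*
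$$\mathbb E\sup_{w\in\Omega}\sum_i\chi_i\alpha_iw^{\mathrm T}A_iz_i\le C\log p\,\Big(\mathbb E\max_i\alpha_i^2\Big)^{1/2}\Big(\sum_i\mathbb E\|A_i\|_{\rm op}^2\Big)^{1/2}.$$
*Moreover, $\mathbb E\|B_2[z]\|_{\rm op}^2\le C(\log p)^2$.*

PROOF. We need an upper comparison of the type proved by Eldan and Lehec (2014) for log-concave laws. Let $V\in\mathbb R^D$ be standardized and satisfy (C1). Let $S$ be a bounded set containing zero, and put $h(u)=\sup_{v\in S}v^{\mathrm T}u$. We claim that
$$\mathbb Eh(V)^2\le CW(S)^2\log D.\tag{5.7}$$
We may assume that $S$ is finite with largest norm one, so that $W(S)\ge1/3$. Apply Lemma 4(1) in dimension $D$ to the maximizer $\hat v$ of $v^{\mathrm T}(V+\lambda g)$. It gives
$$\mathbb Eh(V)\le\mathbb E\hat v^{\mathrm T}V+\lambda\mathbb E\hat v^{\mathrm T}g\le C\lambda W(S).$$
Convexity and (C1) give $\mathbb Eh(V)^2\le\mathbb Eh(V+g)^2\le\{\mathbb Eh(V)+W(S)\}^2+L^2$. This proves (5.7).

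For the first assertion, the contraction principle replaces each $\alpha_i$ by $\max_j|\alpha_j|$. Apply the Cauchy–Schwarz inequality, and condition on $A=(\chi_1A_1,\dots,\chi_mA_m)$. The vector $V=(z_1,\dots,z_m)$ satisfies (C1) by tensorization. Now use (5.7) with $S=A^{\mathrm T}\Omega$, noting that $W(S)^2\le W(\Omega)^2\sum_i\|A_i\|_{\rm op}^2$.

For the second assertion, use (5.7) with $S=\{B_2[u,u']:\|u\|,\|u'\|\le1\}$. Its width is at most $C\sqrt{\log p}$ by Lemma 3. □

**PROOF OF THEOREM 3.** As in (2.2), $b:=\mathbb E\hat b=\mathbb E\sigma^2z$. By (5.1) and the assumption on $\varepsilon$, $(\mathbb E|y|^q)^{1/q}\le Cq^{3/2}$. Hence $(\mathbb E\max_iy_i^4)^{1/2}\le C(\log p)^3$. Since $T(u,u')=u+(I+2B_2[u])u'$, symmetrization and three applications of Lemma 8 give
$$\mathbb E\sup_{w\in\Omega}w^{\mathrm T}(\hat b-b)\le C(\log p)^5/\sqrt n.\tag{5.8}$$

Write $\sigma=a^*+w^{*\mathrm T}z$, and fix a grid point $a\in[a^*,a^*+1/n]$. Then $\bar\sigma=a+w^{*\mathrm T}z$ belongs to $\mathcal C$. The optimality of $s_a=a+w_a^{\mathrm T}z$ yields
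$$\begin{aligned}\tfrac13\mathbb E_P(s_a-\bar\sigma)^2(s_a+2\bar\sigma)&=\tfrac13\mathbb E_P(s_a^3-\bar\sigma^3)-\mathbb E_P\bar\sigma^2(s_a-\bar\sigma)\\&\le(w_a-w^*)^{\mathrm T}(\hat b-b)+C/n.\end{aligned}$$
Split according to whether $s_a+\bar\sigma\le C\log p$, and use the exponential tails from (5.1). This gives
$$\|s_a^2-\bar\sigma^2\|_P^2\le C\log p\;\mathbb E_P(s_a-\bar\sigma)^2(s_a+2\bar\sigma)+C/p.$$
With (5.8), we obtain $\mathbb E\|s_a^2-\sigma^2\|_P^2\le C(\log p)^6/\sqrt n$.

The $n+1$ candidates have bounded norms, so their width is at most $C\sqrt{\log p}$ and the loss is always at most $C$. If $m<C\log p$, the theorem is trivial. Otherwise, apply Lemma 7 with $\beta=0$, conditionally on the first $m$ pairs. Its exceptional event contributes at most $C/p$. □

**PROOF OF THEOREM 4.** Put $\zeta_i=\Psi_\tau'(y_i-e_\tau(x_i))$. Then $\mathbb E(\zeta_i|x_i)=0$ and $\mathbb E\max_i\zeta_i^2\le4R_n^2$. By Lemmas 1 and 2 of Gu and Zou (2016), $\Psi_\tau'$ is $2$-Lipschitz and
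$$\Psi_\tau(u)-\Psi_\tau(u_0)-\Psi_\tau'(u_0)(u-u_0)\ge(1-\tau)(u-u_0)^2.$$
Since $\phi\in\mathcal C$, the optimality of $\hat\phi$ gives
$$(1-\tau)\|\hat\phi-\phi\|_n^2\le\frac1n\sum_i\zeta_i(\hat\phi-\phi)(x_i)+2\|\hat\mu-\mu\|_n\|\hat\phi-\phi\|_n.$$
The sum $\sum_i\zeta_i\phi(x_i)$ has mean zero. The intercept of $\hat\phi$ lies in $[0,1]$, so it contributes at most $2R_n/\sqrt n$ in expectation. Its slope lies in $\Omega$, so it contributes at most $CR_n\log p/\sqrt n$ by symmetrization and Lemma 8. Young's inequality for the last term finishes the proof. □
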